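# Staggered Recycling: The Exact Number of Data Accesses in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recycled ADMM (R-ADMM) saves privacy and computation by letting all nodes skip their data in every second iteration. We ask how few data accesses are needed when both the recycling rule and the schedule may be chosen freely. For $N$ nodes whose objectives have condition number $\kappa$, we show that the best contraction factor per access is exactly $e^{-\theta}$, where
$$\frac{\sinh N\theta}{N\sinh\theta}=\frac{\kappa+1}{\kappa-1}.$$
It is attained by letting the nodes take turns and making the recycling parameter depend on the age of the recycled gradient. The lower bound covers every deterministic method whose schedule is fixed in advance. Choosing the schedule adaptively improves the exponent by a factor of at most $\sqrt{\kappa/(\kappa-1)}$. For large $\kappa$, the new method needs about $\sqrt3$ to $2$ times fewer accesses than Peaceman–Rachford splitting. We also give a differentially private version that forgets its noise at the same rate.

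## I. Introduction

In distributed learning, $N$ nodes minimize a sum of local objectives without pooling their data. When the messages must be differentially private [3], every update that reads a local dataset uses up part of that node's privacy budget. An update computed from earlier messages is free.

Zhang, Khalili and Liu [1], [2] built R-ADMM on this observation. Its odd iterations solve the usual local subproblem, and its even iterations reuse the gradient just obtained. Its privacy bound is a sum over the data accesses of one node, maximized over nodes. Two features of the design are choices: each gradient is recycled once, and all nodes recycle at the same time. This raises a natural question. *Which schedule and which recycling rule minimize the number of accesses per node, and what is that number?*

The order of magnitude is known. Deterministic methods need $\Theta(\sqrt\kappa\ln(1/\delta))$ accesses per node to reach accuracy $\delta$, even with proximal steps [5] (see also [6]). The best guarantee we know of is that of Peaceman–Rachford splitting [7], [8], which contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ each time all nodes access their data. Cyclic methods with stored gradients [11]–[13] are closest in form to ours, but their deterministic guarantees require at least of order $\kappa$ passes. Exact optimal rates are known for one function accessed through gradients [9] and for one operator [10]. To our knowledge, none was known for three or more separately accessed objectives.

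In this paper we determine the exact rate for every $N\ge2$ and $\kappa>1$. It is attained by a method we call Staggered Recycled ADMM (SR-ADMM), in which each gradient is recycled $N-1$ times. For large $\kappa$, the number of accesses per node falls from about $\sqrt{\kappa/4}\,\ln(1/\delta)$ to about $\sqrt{(1-N^{-2})\kappa/12}\,\ln(1/\delta)$. The matching lower bound rests on a rearrangement argument, which compares an arbitrary schedule with round robin.

Optimality here is among deterministic methods, in high dimension, over all smooth strongly convex objectives. Random schedules can save a further factor of order up to $\sqrt N$ [5], [14]. Extra structure, such as a Hessian of bounded trace, can also help [15].

Section II sets up the problem. Section III gives the method, its convergence analysis and the lower bounds. Section IV treats privacy, Section V compares the rates numerically, and Section VI concludes.

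## II. Preliminaries

### A. Problem Formulation

A connected network has $N\ge2$ nodes. Node $i$ holds a dataset $D_i$ and an objective $O_i(f)=O(f,D_i)$ on $\mathbb R^d$. The goal is to compute
$$f^*=\arg\min_f\sum_{i=1}^NO_i(f).$$

***Assumption 1:*** Each $O_i$ is $\mu$-strongly convex and has an $M$-Lipschitz gradient, with $\kappa=M/\mu>1$.

***Assumption 2:*** $\|\nabla O_i(0)\|\le\mu r$ for all $i$.

Together these give $\|f^*\|\le r$. The example studied in [1] is regularized classification,
$$O_i(f)=\frac C{B_i}\sum_{n=1}^{B_i}\mathscr L(y_i^nf^Tx_i^n)+\frac\rho NR(f),\tag{1}$$
with $\|x_i^n\|\le1$ and $y_i^n=\pm1$. If $0\le\mathscr L''\le c_1$ and $R(f)=\frac12\|f\|^2$, one may take $\mu=\rho/N$ and $M=\mu+Cc_1$.

### B. Data Accesses and Recycling Schemes

A *data access* specifies a node $i$, a query point $y$ and a parameter $\tau\in(0,\infty]$. It returns
$$f=\arg\min_{f'}\Big\{O_i(f')+\frac\tau2\|f'-y\|^2\Big\}\tag{2}$$
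together with $O_i(f)$ and $\nabla O_i(f)$. The value $\tau=\infty$ means $f=y$. Every primal update of ADMM has this form after completing the square.

**Definition II.1.** A *recycling scheme* is a deterministic algorithm that learns about the objectives only through data accesses. Between accesses it may do any amount of computation and communication. Its *schedule* is the sequence $i_1,i_2,\dots$ of accessed nodes. The schedule is *fixed* if it does not depend on the answers. A scheme is *simultaneous* if its accesses come in rounds, with one access per node and all $N$ queries chosen before any is answered.

Query points and parameters may always depend on earlier answers. A fixed schedule need not be periodic or treat the nodes equally.

### C. Recycled ADMM [1]

For any given initial point, R-ADMM is a simultaneous scheme. After an access that returns the point $f_i$ and the gradient $g_i$, node $i$ performs one iteration with $O_i$ replaced, up to a constant, by
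$$g_i^Tf+\frac\gamma2\|f-f_i\|^2,\qquad\gamma\ge0.\tag{3}$$

### D. Main Idea

Nodes that access their data together cannot use each other's answers. If they take turns, the active node can use the models (3) of all the others. These models have ages $1,\dots,N-1$, and we let $\gamma$ depend on the age. For the right choice, the suitably rescaled error passes through a filter that preserves energy exactly.

## III. Staggered Recycled ADMM (SR-ADMM)

### A. Recycling According to Age

Put
$$S(\theta)=\sum_{j=0}^{N-1}e^{(N-1-2j)\theta}=\frac{\sinh N\theta}{\sinh\theta},\qquad U=N\,\frac{\kappa+1}{\kappa-1}.$$
On $[0,\infty)$ the function $S$ is convex and increases from $N$ to infinity. Let $\theta=\theta_N$ be the positive solution of $S(\theta)=U$. In particular, $e^{-\theta_2}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Define
$$\gamma_j=\frac{M+\mu}2-\frac{M-\mu}2\,e^{(N-1-2j)\theta},\qquad 0\le j\le N.\tag{4}$$
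These numbers increase with $j$, and $\sum_{j=0}^{N-1}\gamma_j=0$. Hence $\eta:=\sum_{j=1}^{N-1}\gamma_j=-\gamma_0$ is positive.

In iteration $t\ge1$, the node $i_t\equiv t\pmod N$ computes
$$f(t)=\arg\min_f\Big\{O_{i_t}(f)+\sum_{j=1}^{N-1}\Big[g(t-j)^Tf+\frac{\gamma_j}2\|f-f(t-j)\|^2\Big]\Big\}\tag{5}$$
and sets $g(t)=\nabla O_{i_t}(f(t))$. We take $f(t)=g(t)=0$ for $t\le0$. Update (5) is a single data access with $\tau=\eta$. Its KKT condition is
$$\sum_{j=0}^{N-1}\big[g(t-j)-\gamma_jf(t-j)\big]=0.\tag{6}$$

For $N=2$ we get $\gamma_1=\sqrt{\mu M}$, and (5) is the classical Peaceman–Rachford method for two functions. For larger $N$, combining one exact objective with stored gradients follows [11], and keeping one quadratic model per objective follows [12], [13]. The weights (4) are the new ingredient. When $\kappa$ is large, $\gamma_j$ is *negative* for $j<(N-1)/2$. Recent gradients are thus recycled with concave models, which (3) excludes.

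Algorithm 1 implements (5) by passing a single vector $z$ from node to node.

> **Algorithm 1: SR-ADMM**
>
> **Initialize:** $z=0$, and $f_i=g_i=0$ for all $i$.
>
> **For** $k=1,\dots,K$ and $i=1,\dots,N$, node $i$ does the following:
> 1. $c\leftarrow g_i-\gamma_Nf_i+(1-e^{-2\theta})z$.
> 2. $f^+\leftarrow\arg\min_f\{O_i(f)+\frac\eta2\|f\|^2-c^Tf\}$.
> 3. $z\leftarrow e^{-2\theta}z+\frac{M-\mu}2\big(e^{(N-1)\theta}f^+-e^{-(N+1)\theta}f_i\big)$.
> 4. $f_i\leftarrow f^+$ and $g_i\leftarrow c-\eta f^+$. Send $z$ to the next node.
>
> **Output:** $f_1,\dots,f_N$.

Step 3 maintains $z=\frac{M-\mu}2\sum_{j=0}^{N-1}e^{(N-1-2j)\theta}f(t-j)$. Subtracting (6) at time $t-1$ from (6) at time $t$ then gives $g(t)+\eta f(t)=c$, which is step 2. If the nodes are numbered in depth-first order on a spanning tree, one pass uses at most $2(N-1)$ transmissions. The price of staggering is that the local problems are solved one after another.

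### B. Convergence Analysis

We first locate the exponent $\theta$.

**Lemma III.1.** We have $N\theta>\theta_2$ and
$$\sqrt{\frac{12}{(N^2-1)\kappa}}\ \le\ \theta\ \le\ \bar\theta:=\sqrt{\frac{12}{(N^2-1)(\kappa-1)}}.$$

*Proof.* See Appendix A. ∎

Write $\omega=e^{-(N-1)\theta}$ and $A_0=\dfrac{U}{N(1-\omega)\sqrt{1-e^{-2\theta}}}$.

**Theorem III.1 [Rate].** Under Assumptions 1 and 2, SR-ADMM satisfies
$$\|f(t)-f^*\|\le A_0\,r\,e^{-\theta t}\qquad\text{for all }t\ge1.$$

*Proof.* See Appendix B. ∎

The proof treats the gradients as sector-bounded feedback, as in [16]. We found the weights (4) by Nevanlinna–Pick interpolation, a tool from robust control whose use for optimal convergence rates appears in [17]. The proof itself does not need it.

### C. Optimality

**Theorem III.2 [Lower Bounds].** Consider any recycling scheme, with output $\hat f$. In each case below there are quadratic objectives satisfying Assumptions 1 and 2 for which the stated bound holds.

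(i) If the scheme makes $T\ge1$ accesses on a fixed schedule and $d\ge2T+N$, then
$$\|\hat f-f^*\|\ge\frac r{\kappa NU}\,e^{-\theta(T+N-2)}.$$

(ii) If it makes $T\ge1$ accesses on an adaptive schedule and $d\ge2T+2N+1/\bar\theta$, then
$$\|\hat f-f^*\|\ge\frac r{2\kappa\sqrt{N+1/\bar\theta}}\,e^{-\bar\theta(T+N-2)}.$$

(iii) If it is simultaneous with $K\ge1$ rounds, $N$ is even and $d\ge(N+1)K+3$, then
$$\|\hat f-f^*\|\ge\frac{r(\kappa-1)}{4\kappa(\kappa+1)}\,e^{-\theta_2(K+1)}.$$

*Proof.* See Appendix C. ∎

Part (iii), like the case $N=2$ of part (i), is the familiar chain construction [5], [6]. We include it for comparison.

The busiest node makes at least $T/N$ accesses, and SR-ADMM spreads its accesses evenly. Therefore, over all fixed schedules and all recycling rules, the least number of accesses per node that guarantees error $\delta r$ in every dimension is
$$K^*(\delta)=\frac{\ln(1/\delta)}{N\theta}+O(1),\tag{7}$$
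where the $O(1)$ term is bounded in terms of $N$ and $\kappa$ alone. By part (ii) and Lemma III.1, adaptive schedules reduce the leading term by a factor of at most $\sqrt{\kappa/(\kappa-1)}$.

For even $N$, part (iii) shows that simultaneous schemes need $\ln(1/\delta)/\theta_2-O(1)$ accesses per node. This applies to R-ADMM with any parameters and any number of extra recycled iterations. Peaceman–Rachford splitting with exact averaging attains this count [7], [8]. The exact gain from staggering is therefore
$$\frac{N\theta}{\theta_2}>1,\qquad\text{with}\qquad\frac{N\theta}{\theta_2}\to\sqrt{\frac{3}{1-N^{-2}}}\quad\text{as }\kappa\to\infty.$$

## IV. Private SR-ADMM

As in [1], we use objective perturbation [4]. In its $k$-th access, at time $t=(k-1)N+i$, node $i$ adds $\epsilon(t)^Tf$ to the objective in step 2. The noise vectors are independent, and $\epsilon(t)$ has density proportional to $\exp(-\alpha_i(k)\|\epsilon\|)$. The other steps are unchanged. The stored gradient becomes
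$$g(t)=\nabla O_{i_t}(f(t))+\epsilon(t),$$
and (6) still holds. So all stored gradients and all messages are functions of the iterates.

The algorithm is *$\beta$-differentially private* if replacing one record changes the probability of any set of sequences $(f(1),\dots,f(NK))$ by a factor of at most $e^\beta$.

***Assumption 3:*** The objectives have the form (1). The functions $\mathscr L$ and $R$ are twice continuously differentiable, $|\mathscr L'|\le1$, $0\le\mathscr L''\le c_1$, and $R$ is 1-strongly convex. The constants $\mu=\rho/N$ and $M$ do not depend on the data.

**Theorem IV.1.** Under Assumption 3, private SR-ADMM is $\beta$-differentially private with
$$\beta=\max_i\sum_{k=1}^K\Big[\frac{2C\alpha_i(k)}{B_i}+\ln\Big(1+\frac{Cc_1}{B_i(\mu+\eta)}\Big)\Big].$$

*Proof.* See Appendix D. ∎

**Theorem IV.2.** Under Assumptions 1 and 2, for every realization of the noise,
$$\|f(t)-f^*\|\le A_0re^{-\theta t}+\frac2{(M-\mu)(1-\omega)^2}\sum_{s=1}^te^{-\theta(t-s)}\|\epsilon(s)\|.$$

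*Proof.* See Appendix B. ∎

At a constant noise level, the privacy bound is proportional to $K$, the quantity minimized in (7). Each perturbation fades at the optimal rate $e^{-\theta}$. We do not claim that the constant in front of the noise is optimal.

## V. Numerical Comparison

The table gives the optimal contraction factor per pass, that is, per $N$ accesses. The entries are evaluations of $e^{-\theta_2}$ and $e^{-N\theta}$, not simulations.

| $\kappa$ | Best simultaneous scheme (even $N$) | SR-ADMM, $N=2$ | SR-ADMM, $N=3$ | SR-ADMM, $N\to\infty$ |
|---|---|---|---|---|
| 10 | 0.52 | 0.27 | 0.30 | 0.33 |
| 100 | 0.82 | 0.67 | 0.69 | 0.71 |

For large networks, the gain $N\theta/\theta_2$ is already $1.71$ at $\kappa=10$, close to its limit $\sqrt3$.

## VI. Conclusion

We determined the best rate per data access that recycling can achieve on a fixed schedule. The optimum is reached by round robin, using the quadratic model of R-ADMM with an age-dependent and sometimes negative curvature. Two questions remain open: whether adaptive schedules give any gain at all between $\theta$ and $\bar\theta$, and what the exact rate is for random schedules.

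## Appendix A: Proof of Lemma III.1

The ratio $U/N=\cosh\theta_2$ is the mean of $\cosh((N-1-2j)\theta)$ over $0\le j<N$. This mean is less than $\cosh N\theta$, so $N\theta>\theta_2$.

The mean of $(N-1-2j)^2$ is $(N^2-1)/3$. Since $\cosh x\ge1+x^2/2$, we get
$$1+\frac2{\kappa-1}\ge1+\frac{(N^2-1)\theta^2}6,$$
which is $\theta\le\bar\theta$. Euler's product for $\sinh$ gives
$$\frac{\kappa+1}{\kappa-1}=\prod_{k\ge1}\frac{1+N^2\theta^2/(\pi k)^2}{1+\theta^2/(\pi k)^2}\le\prod_{k\ge1}\Big(1+\frac{(N^2-1)\theta^2}{\pi^2k^2}\Big)\le e^{(N^2-1)\theta^2/6}.$$
The remaining inequality follows from $\ln\frac{\kappa+1}{\kappa-1}\ge2/\kappa$. ∎

## Appendix B: Proof of Theorems III.1 and IV.2

Theorem III.1 is the noise-free case of Theorem IV.2. Extend $i_t$ periodically to all $t\in\mathbb Z$ and put
$$a_t=e^{\theta t}(f(t)-f^*),\qquad w_t=e^{\theta t}\,\frac{(M+\mu)(f(t)-f^*)-2\big(g(t)-\nabla O_{i_t}(f^*)\big)}{M-\mu}.$$
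By Assumption 1, the map $f\mapsto\nabla O_i(f)-\frac{M+\mu}2f$ is $\frac{M-\mu}2$-Lipschitz. Hence, for $t\ge1$,
$$\|w_t\|\le\|a_t\|+\nu_t,\qquad\nu_t:=\frac{2e^{\theta t}\|\epsilon(t)\|}{M-\mu}.\tag{8}$$
For $t\le0$, the same property and Assumption 2 give
$$\|w_t\|\le e^{\theta t}\Big(\|f^*\|+\frac{2\mu r}{M-\mu}\Big)\le e^{\theta t}\,\frac{Ur}N.\tag{9}$$

Equation (6) holds for all $t\in\mathbb Z$. It also holds with $(f(t),g(t))$ replaced by $(f^*,\nabla O_{i_t}(f^*))$, because $\sum_i\nabla O_i(f^*)=0$ and $\sum_{j<N}\gamma_j=0$. Subtracting and using (4), we obtain
$$\sum_{j=0}^{N-1}e^{(N-1-j)\theta}a_{t-j}=\sum_{j=0}^{N-1}e^{j\theta}w_{t-j}.\tag{10}$$

Let $P(\zeta)=\sum_{j<N}e^{(N-1-j)\theta}\zeta^j$. Its zeros have modulus $e^\theta>1$, so $1/P$ has absolutely summable Taylor coefficients. The function
$$\frac{\zeta^{N-1}P(1/\zeta)}{P(\zeta)}=\sum_{k\ge0}h_k\zeta^k$$
has modulus one on the unit circle, and $h_0=\omega$. Both $a_t$ and $w_t$ are bounded as $t\to-\infty$. Applying the filter $1/P$ to (10) therefore gives $a_t=\sum_{k\ge0}h_kw_{t-k}$.

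Define $E_t=\sum_{s\le t}(\|w_s\|^2-\|a_s\|^2)$. Apply the filter $h$ to the sequence that equals $w_s$ for $s<t$ and is zero afterwards. The output equals $a_s$ for $s<t$ and $a_t-\omega w_t$ at time $t$. By Parseval's identity, input and output have equal energy. Thus
$$\|a_t-\omega w_t\|^2\le E_{t-1}.$$
With (8), this gives for $t\ge1$
$$\|a_t\|\le\frac{\sqrt{E_{t-1}}+\omega\nu_t}{1-\omega}.\tag{11}$$
Using (8) once more,
$$E_t\le E_{t-1}+2\nu_t\|a_t\|+\nu_t^2\le E_{t-1}+\frac{2\nu_t\sqrt{E_{t-1}}}{1-\omega}+\frac{1+\omega}{1-\omega}\nu_t^2\le\Big(\sqrt{E_{t-1}}+\frac{\nu_t}{1-\omega}\Big)^2.$$
By (9), $\sqrt{E_0}\le(1-\omega)A_0r$. Summing the increments of $\sqrt{E_t}$ and substituting into (11) yields
$$\|a_t\|\le A_0r+(1-\omega)^{-2}\sum_{s=1}^t\nu_s.$$
Multiplying by $e^{-\theta t}$ completes the proof. ∎

## Appendix C: Proof of Theorem III.2

### 1) Blocks and hidden coordinates

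A schedule $i_1,\dots,i_{n-1}$ gives each node a partition of $\{1,\dots,n\}$ into *blocks*, obtained by cutting right after each of its access times. We write blocks as integer intervals $(p,q]$. Let $J_i(s)$ be the block of node $i$ that contains $s$. Sums $\sum_J$ run over the blocks of all nodes, with multiplicity.

Let $H_i\in\mathbb R^{n\times n}$ be symmetric, block diagonal for node $i$'s partition, and with spectrum in $[\mu,M]$. Let $b\in\mathbb R^n$. For $V=[v_1,\dots,v_n]\in\mathbb R^{d\times n}$ with orthonormal columns, define
$$O_i(f)=\frac\mu2\|f\|^2+\frac12f^TV(H_i-\mu I)V^Tf-b^TV^Tf.\tag{12}$$
Assumption 1 holds, and Assumption 2 holds if $\|b\|\le\mu r$. The minimizer is $f^*=Vu$, where $\sum_iH_iu=Nb$.

The next lemma is the resisting oracle argument of [18].

**Lemma C.1.** Suppose the scheme's $T$ accesses are entries $t_0,\dots,t_1$ of the schedule, and $b$ is a fixed multiple of the $t_0$-th unit vector. Suppose each matrix block ending at a time $t\le t_1$ is determined once $i_1,\dots,i_t$ are known. If $d\ge n+T+1$, then $V$ can be chosen so that
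$$\|\hat f-f^*\|^2\ge\sum_{s>t_1}u_s^2.$$

*Proof.* Choose orthonormal $v_1,\dots,v_{t_0}$ at the start. For $t_0<t\le t_1$, choose $v_t$ just before access $t$, orthogonal to all earlier columns and query points. Choose the remaining columns at the end, orthogonal to all query points and to $\hat f$.

Answer access $t$ using (12) with the blocks after $t$ omitted from the middle term. This is possible because a block of node $i_t$ ends at $t$. The returned point lies in the span of the query point and $v_1,\dots,v_t$. It is therefore orthogonal to every $v_s$ with $s>t$. The omitted terms and their gradients vanish there, so the answer is correct for (12). Finally, $v_s^T(\hat f-f^*)=-u_s$ for $s>t_1$. ∎

### 2) Comparing a schedule with round robin

For $n\ge N$, define the *windows*
$$W_l=(\max(l-N,0),\ \min(l,n)],\qquad1\le l\le n+N-1.$$
These are the blocks of the round-robin schedule.

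**Lemma C.2.** Suppose a function $\Xi$ on intervals satisfies
$$\Xi(p,q]+\Xi(p',q']\ge\Xi(p,q']+\Xi(p',q]\qquad\text{whenever }p<p'<q'<q.\tag{13}$$
Then $\sum_J\Xi(J)\ge\sum_l\Xi(W_l)$ for every schedule.

*Proof.* For every schedule, the left endpoints of the blocks are $0$, taken $N$ times, and $1,\dots,n-1$. The right endpoints are $1,\dots,n-1$ and $n$, the last taken $N$ times.

Whenever two intervals are strictly nested, exchange their right endpoints. This preserves both lists of endpoints and does not increase $\sum\Xi$. It strictly decreases the sum of squared lengths, so the process stops. At that point the left and right endpoints are matched in sorted order, and the intervals are the windows. ∎

### 3) Fixed schedules

Set $n=T+N-1$ and extend the schedule arbitrarily to length $n-1$. For a positive vector $m\in\mathbb R^n$, put
$$G(J)=\Big(\sum_{s\in J}m_s\Big/\sum_{s\in J}m_s^{-1}\Big)^{1/2},\qquad\Xi(J)=\Big(\sum_{s\in J}m_s\sum_{s\in J}m_s^{-1}\Big)^{1/2}.$$

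*Step 1: a self-consistent profile.* We claim that there are numbers $1=m_1\ge m_2\ge\dots\ge m_n>0$ with
$$m_s=\frac1U\sum_{i=1}^NG(J_i(s)),\qquad2\le s\le n.\tag{14}$$
Let $\ell_s=\Lambda(1-3^{1-s})$ with $\Lambda>0$. Consider the compact convex set of nonincreasing vectors with $m_1=1$ and $m_s\ge e^{-\ell_s}$. Map such a vector to the vector whose first entry is $1$ and whose other entries are the right side of (14). This map is continuous.

The number $G(J)$ lies between the smallest and largest values of $m$ on $J$. Hence $G(J_i(s))$ is nonincreasing in $s$ and at most $1$. Since $U>N$, the image is nonincreasing.

For $s\ge2$, any node $i\ne i_{s-1}$ has $s-1$ and $s$ in the same block. For this node,
$$G(J_i(s))\ge\sqrt{m_{s-1}m_n/n}\ge n^{-1/2}e^{-(\ell_{s-1}+\Lambda)/2}=n^{-1/2}e^{\Lambda3^{1-s}/2}\,e^{-\ell_s}.$$
For large $\Lambda$ this is at least $Ue^{-\ell_s}$. So the set is mapped into itself, and Brouwer's theorem gives (14).

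*Step 2: the objectives.* Put $\xi_s=\sqrt{m_s}$. On a block $J$, the vectors $(\xi_s)_{s\in J}$ and $(G(J)/\xi_s)_{s\in J}$ have equal norms. A Householder reflection, or the identity if they coincide, maps the first to the second. Let $Q_i$ be the direct sum of these matrices over the blocks of node $i$, and set
$$H_i=\frac{M+\mu}2I-\frac{M-\mu}2Q_i.$$
The spectrum of $H_i$ lies in $\{\mu,M\}$, and
$$\frac1N\sum_i(H_i\xi)_s=\frac{M+\mu}{2\xi_s}\Big(m_s-\frac1U\sum_iG(J_i(s))\Big).$$
By (14) this vanishes for $s\ge2$. For $s=1$ it lies in $(0,M]$.

Let $b=\frac r{\kappa N}\sum_iH_i\xi$. Then $b$ is a multiple of the first unit vector, $\|b\|\le\mu r$, and $u=r\xi/\kappa$. The schedule is fixed, so all the matrices are known in advance. Lemma C.1 with $t_0=1$ gives
$$\|\hat f-f^*\|\ge r\,\xi_{T+1}/\kappa.\tag{15}$$

*Step 3: reduction to windows.* Write $\xi_s=e^{-\phi_s}$, so that $0=\phi_1\le\dots\le\phi_n$. Then
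$$\Xi(J)=\min_{x\in\mathbb R}\sum_{s\in J}\cosh2(\phi_s-x).$$
This function satisfies (13), by an argument familiar from scalar quantization [19]. Let $x$ and $x'$ be the minimizers for $(p,q]$ and $(p',q']$. The point $x'$ lies between the extreme values of $\phi$ on $(p',q']$. If $x'\le x$, use $x'$ for $(p,q']$ and $x$ for $(p',q]$. Only the terms with $s\in(p,p']$ change, and they do not increase because $\phi_s\le x'\le x$. The case $x'\ge x$ is symmetric.

Since $\Xi(J)=G(J)\sum_{s\in J}m_s^{-1}$, Lemma C.2 and (14) give
$$\sum_l\Xi(W_l)\le\sum_J\Xi(J)=\sum_{s=1}^n\frac1{m_s}\sum_iG(J_i(s))\le N+U(T+N-2).\tag{16}$$

*Step 4: the full windows.* The windows of length $N$ are $\{k,\dots,k+N-1\}$ for $k=1,\dots,T$. Fix one of them. Put $\psi_j=\phi_{k+j}-j\theta$ and $\pi_j=e^{(N-1-2j)\theta}/U$ for $0\le j<N$. The $\pi_j$ sum to one. By Jensen's inequality and $e^x\ge1+x$,
$$\Xi=U\Big(\sum_j\pi_je^{-2\psi_j}\sum_j\pi_{N-1-j}e^{2\psi_j}\Big)^{1/2}\ge U+U\sum_j(\pi_{N-1-j}-\pi_j)\psi_j.$$
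Let $\sigma_l=U\sum_{j\ge l}(\pi_{N-1-j}-\pi_j)$ for $1\le l<N$. These numbers are nonnegative because $\pi_j$ decreases. Their sum is
$$\sum_j(N-1-2j)e^{(N-1-2j)\theta}=S'(\theta)=:D.$$
Summation by parts turns the bound into
$$\Xi\ge U+\sum_{l=1}^{N-1}\sigma_l(\phi_{k+l}-\phi_{k+l-1}-\theta).$$
Now sum over $k$ and use the monotonicity of $\phi$. The full windows contribute at least
$$UT+\sum_l\sigma_l(\phi_{T+l}-\phi_l-T\theta)\ge UT+D(\phi_{T+1}-\phi_{N-1}-T\theta).\tag{17}$$

*Step 5: the short windows.* There are two windows of each length $1,\dots,N-1$. By Cauchy–Schwarz, $\Xi(J)\ge\sum_{s\in J}\xi_s/\xi_{\chi(s)}$ for every permutation $\chi$ of $J$. On $(0,N-1]$, let $\chi$ exchange the first and last elements. On the other short windows, take the identity. The short windows then contribute at least
$$N(N-1)+2(\cosh\phi_{N-1}-1).\tag{18}$$

Combining (16)–(18),
$$D(\phi_{T+1}-T\theta)\le(N-2)(U-N)+\big[D\phi_{N-1}-2(\cosh\phi_{N-1}-1)\big].$$
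Convexity of $S$ gives $U-N\le\theta D$. The bracket is maximized at $\phi_{N-1}=\operatorname{arsinh}(D/2)$, so it is at most $D\ln(1+D)$. Also $1+D\le1+(N-1)U\le NU$. Hence
$$\xi_{T+1}\ge\frac{e^{-\theta(T+N-2)}}{NU}.\tag{19}$$
With (15), this proves part (i).

### 4) Adaptive schedules

Put $k_0=N-2$, $k_1=k_0+T$, $k_2=k_1+\lceil1/\bar\theta\rceil$ and $n=k_2+N-2$. The scheme's accesses will be entries $k_0+1,\dots,k_1$ of the schedule. The other entries are arbitrary.

Let $\Pi_i$ replace a vector by its average on each block of node $i$, and set $H_i=MI-(M-\mu)\Pi_i$. Let $b=\mu r\mathbf e$, where $\mathbf e$ is the unit vector with index $k_0+1$. A matrix block depends only on its length, so it is known as soon as it ends. Thus Lemma C.1 applies.

With $\lambda=1-1/\kappa$, the solution satisfies
$$u=\frac\lambda N\sum_i\Pi_iu+\frac r\kappa\mathbf e.$$
The Neumann series shows that $u\ge0$. Let $X_k=\sum_{s>k}u_s$ for $0\le k\le n$. The tail sums of $\Pi_iu$ are obtained by interpolating $X$ linearly between the endpoints of node $i$'s blocks. Let $\mathcal I$ be the average of these $N$ interpolation operators. It is a stochastic matrix, and
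$$X_k=\lambda(\mathcal IX)_k+\frac r\kappa\mathbf 1\{k\le k_0\}.\tag{20}$$

Let $Z_k=e^{-\bar\theta k}$. We claim that
$$\lambda(\mathcal IZ)_k\ge Z_k\qquad\text{for }k_0<k<k_2.\tag{21}$$
Fix such a $k$. If $p<k<q$, let $\Xi(p,q]$ be the value at $k$ of the chord of $Z$ over $[p,q]$, minus $Z_k$. Otherwise let $\Xi(p,q]=0$. Then $N(\mathcal IZ)_k=NZ_k+\sum_J\Xi(J)$.

To check (13), write the convex sequence $Z$ as an affine sequence plus a nonnegative combination of the sequences $s\mapsto(s-l)_+$. The affine part contributes nothing to $\Xi$. The sequence $(s-l)_+$ contributes
$$\frac{xy}{x+y+h},\qquad x=(\min(k,l)-p)_+,\quad y=(q-\max(k,l))_+,\quad h=|k-l|,$$
with $0/0=0$. Its derivative in $y$ is $\frac x{x+y+h}\cdot\frac{x+h}{x+y+h}$, which is nondecreasing in $x$. This gives (13).

The windows $(p,q]$ with $p<k<q$ are $(k-j,k-j+N]$ for $1\le j<N$, and none of them is truncated. Lemma C.2 therefore yields
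$$(\mathcal IZ)_k\ge\frac1N\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)Z_{k+j}\ge Z_k\Big(1+\frac{(N^2-1)\bar\theta^2}{12}\Big)=\frac{Z_k}\lambda.$$
The second inequality holds because the weights form a symmetric distribution with variance $(N^2-1)/6$. This proves (21).

Now put $Y_k=\frac r\kappa(Z_k-Z_{k_2})$. For $k\le k_0$ we have $Y_k\le r/\kappa\le X_k$, and for $k\ge k_2$ we have $Y_k\le0\le X_k$. In between, (20) and (21) give
$$(Y-X)_k\le\lambda\,(\mathcal I(Y-X))_k.$$
Since $\lambda<1$, the sequence $Y-X$ cannot have a positive maximum. Thus
$$X_{k_1}\ge Y_{k_1}\ge\frac r\kappa(1-e^{-1})e^{-\bar\theta k_1}.$$
By Lemma C.1 and Cauchy–Schwarz, the error is at least $X_{k_1}/\sqrt{n-k_1}$. As $n-k_1\le N+1/\bar\theta$, part (ii) follows.

### 5) Simultaneous schemes

Take the two-node instance of part (i) for the alternating schedule with $T=K+1$, so that $n=K+2$. Give each of its two objectives to $N/2$ nodes. The minimizer is unchanged.

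Choose $v_1$ first. After seeing the queries of round $k$, choose $v_{k+1}$ orthogonal to all columns and query points so far. Each objective has a block ending at $k$ or $k+1$. As in Lemma C.1, the round can therefore be answered using only $v_1,\dots,v_{k+1}$. At the end, choose $v_{K+2}$ orthogonal to the output as well. The error is at least $r\xi_{K+2}/\kappa$, and (19) with two nodes gives part (iii). ∎

## Appendix D: Proof of Theorem IV.1

We use the change of variables of [4], [1]. Suppose two datasets differ in one record of node $i$. Given the earlier iterates, the vector $c$ in step 1 is the same under both. The conditional law of $f(t)$ can therefore differ only when $i_t=i$.

In that case the KKT condition reads $\epsilon=c-\eta f-\nabla O_i(f)$. By strong convexity, this is a $C^1$ bijection between $f$ and $\epsilon$. In the $k$-th access, the conditional density of $f(t)$ is a data-independent constant times
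$$\exp\big(-\alpha_i(k)\|c-\eta f-\nabla O_i(f)\|\big)\det\big(\nabla^2O_i(f)+\eta I\big).$$
Replacing the record changes the gradient by at most $2C/B_i$. So the first factor changes by a ratio of at most $e^{2C\alpha_i(k)/B_i}$.

Under each dataset, the matrix in the second factor is a common matrix $\Gamma\succeq(\mu+\eta)I$ plus a positive semidefinite matrix of rank at most one and norm at most $Cc_1/B_i$. Both determinants therefore lie between $\det\Gamma$ and $\big(1+\frac{Cc_1}{B_i(\mu+\eta)}\big)\det\Gamma$. Multiplying these ratios over the $K$ accesses of node $i$ proves the theorem. ∎
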